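\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\allowdisplaybreaks[4]

\title{Lower bounds for operator compressions in every basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be a self-adjoint operator in dimension $n$ whose eigenvalues
have both spread and standard deviation of order one. It is shown
that, for large $n$ and $4\le k\le n/2$, the matrix of $T$ in any
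orthonormal basis has two $k\times k$ principal submatrices whose
spectral distributions are at Wasserstein distance at least of order
$\sqrt{\min\{k,\log(en/k)\}/n}$. A suitable basis attains this
order. When $k$ and $n-k$ are proportional to $n$, the subgaussian
tail bound of Meckes and Meckes for random compressions is reversed in
every basis, for deviations up to order $n^{-1/2}$. Finally, with no
assumption on the norm, if principal submatrices of every size at
least $n/2$ beat the rate $n^{-1/2}$ by a factor $\log^9 n$, then a
limiting spectral distribution must be a Cauchy law or a point
mass. All of these laws occur.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Fix a self-adjoint operator $T$ on a real or complex Hilbert space of
dimension $n$. For a subspace $E$ with orthogonal projection $\pi_E$,
write $\mu_E$ for the spectral distribution of the compression
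$\pi_ET|_E$, that is, the uniform probability measure on its list of
eigenvalues. Meckes and Meckes \cite{MM1} proved that if $E$ is a
uniformly random $k$-dimensional subspace, then $\mu_E$ is
concentrated around its mean $\mu$. In the sharper form obtained in
\cite[Theorem 3.5]{MM2}, their inequality is
\begin{equation}\label{E:MM}
\Prob\left[d_1(\mu_E,\mu)\ge \frac{C\rho(T)}{(kn)^{1/3}}+t\right]
\le C\exp\left[-\frac{kn\,t^2}{C\rho(T)^2}\right].
\end{equation}
The notation is recalled after Theorem \ref{T:main}.

A choice of orthonormal basis turns $T$ into a Hermitian matrix. Its
compressions to coordinate subspaces are the principal submatrices
$T_S$, $S\subseteq\{1,\dotsc,n\}$, whose spectral distributions will
be denoted $\mu_S$. One might hope to improve on \eqref{E:MM} by
designing a basis for $T$, so that a random $\mu_S$ is much better
concentrated, or even so that \emph{all} the $\mu_S$ nearly agree. The
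main result determines how small
\[
D_k(T)=\max_{|S|=|S'|=k}d_1(\mu_S,\mu_{S'})
\]
can be made in this way.

\begin{thm}\label{T:main}
For each $\gamma\in(0,1]$ there are $c_1>0$ and $n_0$ with the
following property. Let $n\ge n_0$ and $4\le k\le n/2$, and put
$\ell=\min\{k,\log(en/k)\}$. If $\sd(T)\ge\gamma\rho(T)$, then in
every orthonormal basis
\begin{equation}\label{E:lower}
D_k(T)\ge c_1\rho(T)\sqrt{\frac{\ell}{n}}.
\end{equation}
Conversely, for every $T$ and every $1\le k\le n$ there is an
orthonormal basis in which
\begin{equation}\label{E:upper}
D_k(T)\le C\rho(T)\sqrt{\frac{\ell}{n}},
\end{equation}
where $C$ is an absolute constant.
\end{thm}

Here $\sd(T)$ is the standard deviation of the spectral distribution
of $T$, and $2\rho(T)$ is the distance between its extreme
eigenvalues. Thus $\sd(T)\le\rho(T)$, with equality for a projection
of rank $n/2$. In terms of distribution functions, the
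$L^1$-Wasserstein and Kolmogorov distances are
\[
d_1(\mu,\nu)=\norm{F_\mu-F_\nu}_{L^1},\qquad
d_\infty(\mu,\nu)=\norm{F_\mu-F_\nu}_{L^\infty}.
\]
Equivalently, $d_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$
over $1$-Lipschitz functions $f$.

For proportional dimensions, the tail in \eqref{E:MM} is also a lower
bound, whatever the basis and whatever the centering.

\begin{thm}\label{T:tail}
For $\alpha,\gamma>0$ there are $c_2,C_2>0$ and $n_0$ with the
following property. Let $n\ge n_0$ and $\alpha n\le k\le(1-\alpha)n$,
and let $T$ be an $n\times n$ Hermitian matrix with
$\sd(T)\ge\gamma\rho(T)>0$. If $S$ is a uniformly random $k$-set, then
for every probability measure $\nu$ on $\R$,
\[
\Prob\big[d_1(\mu_S,\nu)\ge t\big]\ge
c_2\exp\left[-C_2\frac{kn\,t^2}{\rho(T)^2}\right]
\qquad\text{for } 0\le t\le \frac{c_2\rho(T)}{\sqrt n}.
\]
\end{thm}

Some hypothesis on the spectrum is needed. The matrix with zero
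diagonal, $i$ above the diagonal and $-i$ below it has identical
principal submatrices of each size, and its spectral distribution
tends to the Cauchy law. The last result shows that this limit is
essentially the only exception.

\begin{thm}\label{T:Cauchy}
Let $T_n$ be $n\times n$ Hermitian matrices, of arbitrary norm, whose
spectral distributions converge weakly to a probability measure
$\nu$. Suppose that for all large $n$ the principal submatrices of
$T_n$ satisfy
\begin{equation}\label{E:Cauchy}
\min\big\{d_1(\mu_S,\mu_{S'}),\,d_\infty(\mu_S,\mu_{S'})\big\}
\le\frac{1}{\sqrt n\,\log^9n}
\qquad\text{whenever } |S|=|S'|\ge \frac n2.
\end{equation}
Then $\nu$ is a Cauchy law or a point mass. Conversely, each such law
is the limit for a sequence of complex Hermitian matrices with
$D_k(T_n)=0$ for all $k$.
\end{thm}

Random principal submatrices were studied by Chatterjee and Ledoux
\cite{CL}, and the exact equation $D_k(T)=0$ by Attas, Boussa\"iri and
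Souktani \cite{ABS}. Theorem \ref{T:main} can be viewed as a spectral
counterpart of the discrepancy theorems of Erd\H{o}s and Spencer
\cite{ES1,ES2}. Section \ref{S:discussion} compares the results and
examines the hypotheses.

\section{Proof of Theorem \ref{T:main}}\label{S:main}

In this section the constants implied by $\lesssim$ and $O(\cdot)$ are
absolute, and $\rho=\rho(T)$. The operator, Hilbert--Schmidt and trace
norms are $\norm{\cdot}$, $\norm{\cdot}_{HS}$ and
$\norm{\cdot}_{\tr}$, and $Z_{A,B}$ is the submatrix of $Z$ with rows
$A$ and columns $B$. The perturbation inequalities of Lidskii and
Mirsky used below can be found in \cite{Bhatia}.

\subsection*{The upper bound}
Let $U$ be Haar distributed in the special orthogonal or special
unitary group. A function of $U$ which is $1$-Lipschitz for
$\norm{\cdot}_{HS}$ deviates from its mean by $t$ or more with
probability at most $2e^{-nt^2/C}$ \cite[Proposition 2.2]{MM2}. As in
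\cite{MM2}, the map $U\mapsto(U^*TU)_S$ is $2\rho$-Lipschitz. Hence
each of its ordered eigenvalues has variance $O(\rho^2/n)$, and
comparison with an independent copy gives
$\E d_1(\mu_S,\E\mu_S)\lesssim\rho/\sqrt n$. Moreover,
$d_1(\mu_S,\E\mu_S)$ is $2\rho/\sqrt k$-Lipschitz. It therefore
exceeds a large multiple of $\rho\sqrt{\log(en/k)/n}$ with probability
at most $2(en/k)^{-3k}$. Since $\binom nk\le(en/k)^k$, a union bound
gives one basis in which
\begin{equation}\label{E:generic}
D_k(T)\lesssim\rho\sqrt{\frac{\log(en/k)}{n}}\qquad\text{for all }k.
\end{equation}

Small $k$ requires a different basis. The vectors
\[
u_j=\big(\cos(2\pi jr/n),\ \sin(2\pi jr/n)\big)_{1\le r<n}
\in\R^{2n-2},\qquad 1\le j\le n,
\]
sum to zero. Spencer \cite{Spencer} proved that any sequence of $N$
vectors in $[-1,1]^N$ can be given signs so that all partial sums have
maximum norm $O(\sqrt N)$. Following Chobanyan \cite{Chobanyan}, order
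the $u_j$ so as to minimize the largest maximum norm $b$ of a partial
sum, and apply Spencer's theorem in this order, padding with
zeros. List the vectors with sign $+$, followed by those with sign $-$
in reverse order. The new partial sums have norm at most
$(b+O(\sqrt n))/2$, so $b\lesssim\sqrt n$.

Label the eigenvalues $\lambda_j$ of $T$ so that they decrease along
the minimizing order. Summation by parts gives
$\|\sum_j\lambda_ju_j\|_\infty\lesssim\rho\sqrt n$. The matrix
$H_{ja}=n^{-1/2}(\cos+\sin)(2\pi ja/n)$ is orthogonal, so in some
orthonormal basis
\[
T_{ab}=\sum_j\lambda_jH_{ja}H_{jb}
=\frac1n\sum_j\lambda_j\left[\cos\frac{2\pi j(a-b)}n
+\sin\frac{2\pi j(a+b)}n\right].
\]
With $\tau=\tr T/n$, every entry of $T-\tau I$ is thus
$O(\rho/\sqrt n)$, and
\[
d_1(\mu_S,\delta_\tau)\le k^{-1/2}\norm{T_S-\tau I}_{HS}
\lesssim\rho\sqrt{k/n}.
\]
Together with \eqref{E:generic}, this proves \eqref{E:upper}.

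\subsection*{Three lemmas on kernels}
For a function $h:\Omega^d\to\C$ on a finite set, write
\[
|h|_1=\sum\abs{h(a_1,\dotsc,a_d)},\qquad
h[x^1,\dotsc,x^d]=\sum h(a_1,\dotsc,a_d)\,x^1_{a_1}\dotsm x^d_{a_d},
\]
and let $\norm{h}_\square$ be the maximum of $|h[x^1,\dotsc,x^d]|$
over $x^i\in[-1,1]^\Omega$. A function of $d$-element subsets is
regarded as a symmetric function on $\Omega^d$ that vanishes when two
arguments coincide. In that case $h-t$ means that the scalar $t$ is
subtracted at tuples of distinct points only.

The first lemma is a form of a familiar fact about random signs;
compare \cite{ES1,DFKO}.

\begin{lemma}\label{L:signs}
There is an absolute constant $c_0\in(0,1]$ such that the following
holds. Let $d\le4$, $|\Omega|=N$ and $1\le p\le N$, and let
$x^1,\dotsc,x^d$ be independent uniform sign vectors. For every
$h:\Omega^d\to\C$,
\[
\Prob\left[\abs{h[x^1,\dotsc,x^d]}\ge c_0\sqrt p\,N^{-d/2}|h|_1\right]
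\ge c_0e^{-p}.
\]
In particular, $|h|_1\lesssim N^{(d-1)/2}\norm{h}_\square$.
\end{lemma}

\begin{proof}
We may assume that $h$ is real. For $d=1$, divide $\Omega$ into
$r=\lceil p/3\rceil$ blocks of size at most $2N/r$. By the
Paley--Zygmund inequality and symmetry, each block $I$ satisfies
\[
\sum_{a\in I}h(a)x_a\ge\frac12\Big(\sum_{a\in I}h(a)^2\Big)^{1/2}
\ge\sqrt{\frac r{8N}}\sum_{a\in I}|h(a)|
\]
with probability at least $3/32>e^{-3}$. These events are independent,
which proves this case.

In general put $b_a=h[e_a,x^2,\dotsc,x^d]$. Iterating Khintchine's
inequality gives $\norm{b_a}_{L^4}\lesssim\norm{b_a}_{L^2}$, and hence
$\E|b_a|\gtrsim\norm{b_a}_{L^2}$. So $\sum_a|b_a|$ has comparable
$L^1$ and $L^2$ norms, and with probability $\gtrsim1$,
\[
\sum_a|b_a|\gtrsim\sum_a\norm{b_a}_{L^2}\ge N^{-(d-1)/2}|h|_1.
\]
Now condition on $x^2,\dotsc,x^d$ and use the case $d=1$.
\end{proof}

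The next lemma is a quantitative form of the injectivity of inclusion
matrices \cite{Gottlieb}.

\begin{lemma}\label{L:slice}
Let $d\le4\le k$ and $|\Omega|=2k$. If a function $h$ of $d$-subsets
satisfies $|\sum_{J\subseteq S}h(J)|\le\Delta$ for every $k$-set
$S\subseteq\Omega$, then $\norm{h}_\square\lesssim\Delta$.
\end{lemma}

\begin{proof}
Let $Q(U)=\sum_{J\subseteq U}h(J)$. For $|U|\ge k$, this is
$\binom{|U|}d/\binom kd$ times the average of $Q$ over the $k$-subsets
of $U$, so $|Q(U)|\lesssim\Delta$. Given disjoint sets
$U_1,\dotsc,U_d$ of total size at most $k$, choose a $k$-set $F$
disjoint from them. Then
\[
h[\one_{U_1},\dotsc,\one_{U_d}]
=\sum_{I\subseteq\{1,\dotsc,d\}}(-1)^{d-|I|}
Q\Big(F\cup\bigcup_{i\in I}U_i\Big)=O(\Delta).
\]
By multilinearity, $h[x^1\one_{U_1},\dotsc,x^d\one_{U_d}]=O(\Delta)$
for all $x^i\in[-1,1]^\Omega$. Average this over uniformly random
disjoint sets $U_i$ of size $\lfloor k/d\rfloor$. The result is
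$h[x^1,\dotsc,x^d]$ multiplied by
$\lfloor k/d\rfloor^d(2k-d)!/(2k)!\gtrsim1$.
\end{proof}

For a square matrix $Z$ and a $d$-set $J$ of indices, define
\[
\kappa^Z_d(J)=\sum_\pi\prod_{a\in J}Z_{a\pi(a)},
\]
where $\pi$ runs over the $(d-1)!$ cyclic permutations of $J$. For
example, $\kappa_2^Z(a,b)=Z_{ab}Z_{ba}$. These numbers are real if $Z$
is Hermitian, and $|\kappa_4^Z|_1\le6\norm{Z}_{HS}^4$. All three
theorems rest on the following fact: if the entries of $Z$ are spread
out, then $\kappa_4^Z$ is far from constant. Non-Hermitian matrices
are included for use in Section \ref{S:Cauchy}.

\begin{lemma}\label{L:cycles}
Let $Z$ be an $N\times N$ matrix with zero diagonal, and let $Z_\flat$
have entries $\min\{|Z_{ab}|,|Z_{ba}|\}$. For every index $v$ and
every $t\in\C$,
\begin{align}
\sum_{a,b}\Big|\sum_c\kappa_4^Z(v,a,b,c)\Big|
&\lesssim\sqrt N\norm{Z}^4,\label{E:mean}\\
\sum_{a,b,c}\abs{(\kappa_4^Z-t)(v,a,b,c)}
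&\ge\frac12(Z_\flat^4)_{vv}-O\big(\sqrt N\norm{Z}^4\big).
\label{E:rooted}
\end{align}
Consequently,
\begin{equation}\label{E:unrooted}
|\kappa_4^Z-t|_1\ge\frac12\Big(\frac1N\sum_{a,b}(Z_\flat)_{ab}\Big)^4
-O\big(N^{3/2}\norm{Z}^4\big).
\end{equation}
\end{lemma}

\begin{proof}
Assume $\norm{Z}=1$. Let $g(a,b,c)$ be the sum of
$Z_{va'}Z_{a'b'}Z_{b'c'}Z_{c'v}$ over the six orderings $(a',b',c')$
of $(a,b,c)$, with repeated indices allowed. It equals
$\kappa_4^Z(v,a,b,c)$ when the four indices are distinct. Any other
nonzero term has $b'=v$ or $a'=c'$. Since
$\sum_b|Z_{ab}Z_{ba}|\le1$, the moduli of all such terms add up to at
most $12$. We may therefore work with $g$.

Summation over $c$ replaces two consecutive factors in each term by an
entry of $Z^2$. For contractions $X,X',X''$, the Cauchy--Schwarz
inequality gives
$\sum_{a,b}|X_{va}X'_{ab}X''_{bv}|\le\norm{X'}_{HS}\le\sqrt N$. This
proves \eqref{E:mean}.

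Next put $Y_{ab}=\overline{Z_{ab}}/\max\{|Z_{ab}|,|Z_{ba}|\}$, with
$0/0=0$. Then $|g|_1$ is at least the modulus of
\[
\sum_{a,b,c}Y_{va}Y_{ab}Y_{bc}Y_{cv}\,g(a,b,c).
\]
The ordering $(a,b,c)$ contributes $(P^4)_{vv}$, where
$P_{ab}=Y_{ab}Z_{ab}\ge0$. Since
$\sqrt{P_{ab}P_{ba}}=(Z_\flat)_{ab}$, the arithmetic-geometric mean
inequality applied to each closed walk and its reversal gives
$(P^4)_{vv}\ge(Z_\flat^4)_{vv}$. The ordering $(c,b,a)$ contributes
$(Q^4)_{vv}$, where $Q_{ab}=Y_{ab}Z_{ba}$. This is nonnegative because
$Q$ is Hermitian.

In the other four orderings $a$ and $c$ are adjacent. For fixed $b$,
the sum over $a,c$ is then $Z_{vb}$ or $Z_{bv}$ times the bilinear
form of $Z$ evaluated at two vectors, each dominated entrywise by a
row or column of $Z$. That form has modulus at most $1$, so each of
these orderings contributes at most $\sqrt N$ in modulus. Thus
$|g|_1\ge(Z_\flat^4)_{vv}-4\sqrt N$.

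Any finite family of numbers satisfies
$\sum|h_i|\le2\sum|h_i-t|+|\sum h_i|$, so \eqref{E:rooted} follows
with the help of \eqref{E:mean}. To obtain \eqref{E:unrooted}, sum
over $v$ and use $\tr Z_\flat^4\ge\norm{Z_\flat}^4$.
\end{proof}

We also use the following restricted invertibility theorem of
Ravichandran \cite[Theorem 1.7]{Rav}.

\begin{thm}\label{T:Rav}
Let $P$ be an $N\times N$ matrix with $0\le P\le I$ and
$\tr P=\tau N$. If $\theta N$ is a positive integer and
$\theta\le1-\tau$, then some set $B$ of size $\theta N$ satisfies
\[
\norm{P_B}\le\Big(\sqrt{(1-\theta)\tau}+\sqrt{\theta(1-\tau)}\Big)^2.
\]
\end{thm}

\subsection*{The lower bound}
We may assume that $T$ is not scalar, and normalize it so that
\begin{equation}\label{E:normal}
\tr T=0,\qquad\norm{T}=1,\qquad\text{and hence}\qquad
\tfrac12\le\rho\le1,\qquad\tr T^2\ge\gamma^2n/4.
\end{equation}
Suppose that $D_k(T)\le\eps\sqrt{\ell/n}$, where $\eps\in(0,1)$ will
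be chosen small in terms of $\gamma$. Put
\[
W=\sqrt{n/k}\;T,\qquad\Delta=\eps\sqrt{k\ell}\le\eps k.
\]
For the rest of this section $\mu_S$ refers to $W_S$, so that
$k\,d_1(\mu_S,\mu_{S'})\le\Delta$ for all $k$-sets $S,S'$.

The aim is to contradict Lemma \ref{L:cycles} by way of the second and
fourth moments of $\mu_S$. The difficulty is that $d_1$ does not
control these moments, because $W_S$ may have large eigenvalues when
$k$ is much smaller than $n$.

\begin{lemma}\label{L:reference}
There is a probability measure $\nu$ on $[-2,2]$ such that
$k\,d_1(\mu_S,\nu)\le3\Delta$ for every $k$-set $S$. If $\eps$ is
small in terms of $\gamma$, then $q=\frac1{k-1}\int x^2\,d\nu$
satisfies $\gamma^{10}\lesssim kq\lesssim1$.
\end{lemma}

\begin{proof}
Theorem \ref{T:Rav}, applied to $(I\pm T)/2$ with $\theta=k/n$, gives
$k$-sets $S^\pm$ with $\pm W_{S^\pm}\le2I$. Testing against
$(\pm x-2)_+$ shows that every $k$-set satisfies
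\begin{equation}\label{E:excess}
k\int(|x|-2)_+\,d\mu_S\le2\Delta.
\end{equation}
Take for $\nu$ the image of any one $\mu_S$ under the nearest point
map onto $[-2,2]$.

By \eqref{E:normal}, the number $r$ of eigenvalues of $T^2$ that are
at least $\gamma^2/8$ satisfies $r\ge\gamma^2n/8$. Let
$j=\lceil\gamma^2k/16\rceil\le\min\{r,k/2\}$. By the Cauchy--Binet
formula,
\[
\sum_{|A|=|B|=j}\abs{\det T_{A,B}}^2\ge\binom rj(\gamma^2/8)^j.
\]
As $\binom rj\ge(r/j)^j$ and $\binom nj\le(en/j)^j$, some pair $A,B$
has $\abs{\det T_{A,B}}^{1/j}\gtrsim\gamma^2\sqrt{j/n}$. For a $k$-set
$S\supseteq A\cup B$ we get
\[
\norm{W_S}_{\tr}\ge\norm{W_{A,B}}_{\tr}
\ge j\abs{\det W_{A,B}}^{1/j}\gtrsim\gamma^5k.
\]
Thus $\int|x|\,d\nu+3\eps\gtrsim\gamma^5$, which gives the lower bound
on $kq$. The upper bound is clear.
\end{proof}

Call a Hermitian matrix $M$ with zero diagonal, indexed by a set $U$,
a \emph{model on $U$} if $\norm{M}\lesssim1$ and
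$\norm{W_U-M}_{\tr}\lesssim\Delta$. A principal submatrix of a model
is a model. So is the result of replacing a block, together with its
adjoint, by another that obeys the same two bounds, as long as the
matrix stays Hermitian with zero diagonal. Each model below is built
from those of the next lemma by at most three such replacements, so
the constants remain absolute.

\begin{lemma}\label{L:models}
Every $2k$-set $\Omega$ carries a model of norm at most $20$. There is
a real number $q'$, depending only on $\nu$ and $k$, such that every
model $M$ on a $2k$-set satisfies
\begin{equation}\label{E:models}
\norm{\kappa_2^M-q}_\square\lesssim\Delta,\qquad
\norm{\kappa_4^M-q'}_\square\lesssim\Delta.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{E:excess}, each $W_S$ with $|S|=k$ is a Hermitian matrix of
norm at most $2$ plus one of trace norm at most $2\Delta$. Deleting
the diagonals at most doubles these norms. The off-diagonal part of
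$W_\Omega$ is $2(2k-1)/(k-1)\le5$ times the average of the
off-diagonal parts of the $W_S$, $S\subseteq\Omega$, extended by
zeros. As for the diagonal, $\tr W_S$ has mean zero over all $k$-sets,
so $|\tr W_S|\le\Delta$. Lemma \ref{L:slice} then gives
$\sum_{a\in\Omega}|W_{aa}|\lesssim\Delta$. This proves the first
assertion.

Let $M$ be any model on $\Omega$. By Lidskii's inequality, the
spectral distribution of $M_S$ is within $O(\Delta/k)$ of $\nu$ for
every $k$-set $S\subseteq\Omega$. Both measures are supported in an
interval of bounded length about $0$, so
\begin{equation}\label{E:moments}
\tr M_S^d=k\int x^d\,d\nu+O(\Delta),\qquad d=2,4.
\end{equation}
The case $d=2$ and Lemma \ref{L:slice} show that the matrix
$H=\kappa_2^M-q$ has $\norm{H}_\square\lesssim\Delta$. For
$x\in[-1,1]^\Omega$ we therefore have $\norm{Hx}_1\lesssim\Delta$ and
$\norm{Hx}_\infty\lesssim1$, so $\norm{Hx}_2^2\lesssim\Delta$.
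Averaging over signs gives $\norm{H}_{HS}^2\lesssim\Delta$. Now sort
the closed walks of length four:
\[
\tr M_S^4=4\sum_{J\subseteq S}\kappa_4^M(J)
+2\sum_{a\in S}\big((k-1)q+(H\one_S)_a\big)^2
-\sum_{\substack{a,b\in S\\a\ne b}}(q+H_{ab})^2.
\]
Setting $H=0$ changes the last two sums by $O(\Delta)$. By
\eqref{E:moments}, the first sum is therefore within $O(\Delta)$ of a
number $\binom k4q'$ determined by $\nu$ and $k$. Apply Lemma
\ref{L:slice} once more.
\end{proof}

Suppose first that $k\ge k_0$, where $k_0$ is large in terms of
$\gamma$ alone, and put $m=\lfloor c_0k/60\rfloor\gtrsim k$. If
$|A|\le2m$ and $|V|\ge n/4$, then Theorem \ref{T:Rav} applies to
$T_{A,V}^*T_{A,V}$ with $\theta=m/|V|$ and $\tau\le2m/|V|$. It yields
\begin{equation}\label{E:select}
B\subseteq V\quad\text{with}\quad|B|=m,\qquad
\norm{W_{A,B}}^2\le\frac nk\cdot2(\theta+\tau)\le1.
\end{equation}

The next lemma passes from the models back to actual columns of
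$W$. This is the step that produces the factor $\sqrt\ell$.

\begin{lemma}\label{L:columns}
Let $M$ be a model on a set $A$ with $m\le|A|\le2m$. For $v\notin A$
put
\[
w_v=(W_{av})_{a\in A},\qquad
M^v=\begin{pmatrix}M&w_v\\w_v^*&0\end{pmatrix},
\]
and define, for $a,b,c\in A$,
\[
g_v(a)=|W_{av}|^2-q,\qquad
h_v(a,b,c)=(\kappa_4^{M^v}-q')(v,a,b,c).
\]
Then at least $n/4$ indices $v\notin A$ satisfy
$\norm{w_v}\lesssim1$, $|g_v|_1\lesssim\eps$ and
$|h_v|_1\lesssim\eps k$.
\end{lemma}

\begin{proof}
For an $m$-set $B$ disjoint from $A$, let $X=W_{A,B}$, and obtain
$\hat X$ by replacing each singular value $s$ of $X$ by
$\min\{s,20\}$. Choose a $2k$-set $\Omega\supseteq A\cup B$. Comparing
$X$ with the corresponding block of the model from Lemma
\ref{L:models}, Mirsky's inequality gives
$\|X-\hat X\|_{\tr}\lesssim\Delta$. So there is a model $M'$ on
$\Omega$ with $M'_A=M$ and $M'_{A,B}=\hat X$. By \eqref{E:models},
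\begin{equation}\label{E:HS}
\|\hat X\|_{HS}^2=qm|A|+O(\Delta).
\end{equation}

Let $V$ consist of the $\lceil n/2\rceil$ indices outside $A$ with the
smallest values of $\norm{w_v}$. At least $n/4$ indices lie outside
$A\cup V$. By \eqref{E:select}, they include an $m$-set for which
$\hat X=X$. Applying \eqref{E:HS} to that set shows that
\[
\norm{w_v}^2\le q|A|+O(\Delta/m)\lesssim1\qquad\text{for all }v\in V.
\]
Now take any $m$-set $B\subseteq V$. By the last inequality and
\eqref{E:HS}, the positive semidefinite matrix $XX^*-\hat X\hat X^*$
has trace $O(\Delta)$. Hence for every matrix $\Phi$ indexed by $A$,
\begin{equation}\label{E:transfer}
\sum_{v\in B}w_v^*\Phi w_v
=\tr(\Phi\hat X\hat X^*)+O(\Delta\norm{\Phi}).
\end{equation}

Fix $x,y,z\in\{-1,1\}^A$. Apply \eqref{E:transfer} first to
$\Phi=\diag(x)$. Then apply it to the off-diagonal part of the sum of
$\diag(x)M\diag(y)M\diag(z)$ over the six orderings of $x,y,z$. In
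both cases $\norm{\Phi}\lesssim1$, and we obtain
\begin{align*}
\sum_{v\in B}g_v[x]&=(\kappa_2^{M'}-q)[\one_B,x]+O(\Delta),\\
\sum_{v\in B}h_v[x,y,z]&=(\kappa_4^{M'}-q')[\one_B,x,y,z]+O(\Delta).
\end{align*}
By \eqref{E:models}, both sums have modulus at most $C\Delta$, with
$C$ absolute. Their terms are real and $B$ is arbitrary. Thus fewer
than $2m$ indices $v\in V$ have $|g_v[x]|>C\Delta/m$, and the same
holds for $h_v[x,y,z]$.

Let $x,y,z$ be random. By Fubini's theorem and Markov's inequality, at
least half of the $v\in V$ satisfy both
\[
\Prob\big[|g_v[x]|>C\Delta/m\big]\le\frac{16m}n,\qquad
\Prob\big[|h_v[x,y,z]|>C\Delta/m\big]\le\frac{16m}n.
\]
With $p=\min\{\ell,m\}\gtrsim\ell$ we have
$c_0e^{-p}\ge c_0k/(en)>16m/n$. For these $v$, Lemma \ref{L:signs}
therefore forces
\[
|g_v|_1\lesssim\frac{k^{1/2}}{\sqrt\ell}\,\frac\Delta m\lesssim\eps,
\qquad
|h_v|_1\lesssim\frac{k^{3/2}}{\sqrt\ell}\,\frac\Delta m\lesssim\eps k.
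\qedhere
\]
\end{proof}

We apply Lemma \ref{L:columns} twice. Start with any $m$-set $A_1$ and
a model on it. Among the indices given by the lemma, use
\eqref{E:select} to choose an $m$-set $A_2$ with
$\norm{W_{A_1,A_2}}\le1$. There is then a model $M$ on $A_1\cup A_2$
whose $A_1\times A_2$ block is exactly $W_{A_1,A_2}$. Apply the lemma
to $M$, and let $v$ be one of the resulting indices.

Since $mq\gtrsim\gamma^{10}$, for small $\eps$ the bounds on $g$ have
two consequences. For each $b\in A_2$, at least half of the $a\in A_1$
have $|W_{ab}|^2\ge q/2$. Also, at least half of the $b\in A_2$ have
$|W_{bv}|^2\ge q/2$. The matrix $Z=M^v$ therefore satisfies
$\norm{Z}\lesssim1$ and
\[
(Z_\flat^4)_{vv}=\norm{Z_\flat^2e_v}^2
\ge\frac1m\Big(\sum_{a\in A_1}\sum_{b\in A_2}|W_{ab}||W_{bv}|\Big)^2
\ge\frac{m^3q^2}{64}\gtrsim\gamma^{20}k.
\]
Now \eqref{E:rooted} gives
$\gamma^{20}k\lesssim|h_v|_1+\sqrt k\lesssim\eps k+\sqrt k$. This is
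false if $\eps$ is small and $k_0$ is large, each in terms of $\gamma$
only.

It remains to treat $4\le k<k_0$. Decrease $\eps$ so that
$\Delta\le\eps k_0\le1$. Any four indices lie in a $2k$-set, and the
entries of a model there are within $O(\Delta)$ of those of $W$. So
\eqref{E:models} gives
\[
|W_{ab}|^2=q+O(\Delta),\qquad\kappa_4^W(J)=q'+O(\Delta)
\]
for all $a\ne b$ and all $4$-sets $J$. Since
$q\gtrsim\gamma^{10}/k_0$, we may assume that $|W_{ab}|^2\ge q/2$ for
$a\ne b$. The off-diagonal part of $W$ has norm at most $\sqrt n$, and
\eqref{E:unrooted} applied to it gives
$q^2\lesssim\eps k_0+n^{-1/2}$. This is false for small $\eps$ and
large $n$, which proves \eqref{E:lower}. \qed

\section{Proof of Theorem \ref{T:tail}}\label{S:tail}

In this section implied constants may depend on $\alpha$ and $\gamma$,
and $n$ is large. Normalize $T$ as in \eqref{E:normal}. Projecting
$\nu$ onto $[-1,1]$ does not increase $d_1(\mu_S,\nu)$, so assume that
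$\nu$ is supported there. For distinct indices
$a_1^\pm,\dotsc,a_d^\pm$, put
\[
\tilde\kappa_d=\sum_{\sigma\in\{\pm\}^d}\sigma_1\dotsm\sigma_d\,
\kappa_d^T(a_1^{\sigma_1},\dotsc,a_d^{\sigma_d}).
\]

\begin{lemma}\label{L:differences}
If the indices are distinct and otherwise uniformly random, then
$\E|\tilde\kappa_d|\gtrsim n^{-d/2}$ for $d=2$ or $d=4$, or else
$\E|\tilde\kappa_1|\gtrsim1$.
\end{lemma}

\begin{proof}
Since $\tr T=0$, conditioning on $a_1^+$ gives
$\E|\tilde\kappa_1|\ge\frac1n\sum|T_{aa}|\ge\frac1n\sum T_{aa}^2$. We
may thus assume that $\sum T_{aa}^2\le\gamma^2n/8$. Then
$\xi=|T_{a_1^+a_2^+}|$ has $\E\xi^2\ge\gamma^2/(8n)$.

The rows of $T$ have length at most $1$, so
$\E[\tilde\kappa_2\mid a_1^+,a_2^+]\ge\xi^2-3/n$. Consequently
\[
\E|\tilde\kappa_2|\ge\E(\xi^2-3/n)_+\ge\E\xi^2-\sqrt{3/n}\;\E\xi.
\]
Either this is at least $\gamma^2/(16n)$, or $\E\xi\gtrsim n^{-1/2}$.

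In the second case, \eqref{E:unrooted} applied to the off-diagonal
part of $T$ gives
$\E|\kappa_4^T(a_1^+,\dotsc,a_4^+)|\gtrsim n^{-2}$. Each of the other
fifteen terms of $\tilde\kappa_4$ contains some $a_i^-$. Average that
term over $a_i^-$ with the other seven indices fixed. The sum over all
$n$ values of $a_i^-$ has expected modulus $O(n^{-3/2})$ by
\eqref{E:mean}. Each of the seven excluded values has expected modulus
$O(n^{-2})$, because $|\kappa_4^T|_1\le6n^2$. Hence the conditional
expectation of the fifteen terms given $a_1^+,\dotsc,a_4^+$ has $L^1$
norm $O(n^{-5/2})$. Jensen's inequality gives
$\E|\tilde\kappa_4|\gtrsim n^{-2}$.
\end{proof}

Fix a $d$ given by the lemma, and let $N=\lfloor\alpha n/4\rfloor$.
Choose uniformly at random $d$ groups of $N$ ordered pairs of indices
and a further set of $k-dN$ indices, all disjoint. Given sign vectors
$x^1,\dotsc,x^d\in\{\pm1\}^N$, let $S(x^1,\dotsc,x^d)$ consist of the
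further set together with the member of each pair selected by the
corresponding sign. This is a uniformly random $k$-set.

Let $h(i_1,\dotsc,i_d)$ be the value of $\tilde\kappa_d$ on the pairs
numbered $i_1,\dotsc,i_d$ in the respective groups. For $d=2,4$ we
have $\E|h|_1\gtrsim n^{d/2}$, while always
$|h|_1\le|\kappa_d^T|_1\le6n^{d/2}$. For $d=1$ we have
$\E|h|_1\gtrsim n$ and $|h|_1\le n$. In each case
$|h|_1\gtrsim n^{d/2}$ with probability $\gtrsim1$.

The function $\tr T_S^d$ is a multilinear polynomial of degree at most
$d$ in $\one_S$, and its coefficient at a $d$-set $J$ is
$d\kappa_d^T(J)$. Taking the part that is odd in each of the $d$ sign
vectors gives
\[
\sum_{\sigma\in\{\pm\}^d}\sigma_1\dotsm\sigma_d
\tr T^d_{S(\sigma_1x^1,\dotsc,\sigma_dx^d)}=d\,h[x^1,\dotsc,x^d].
\]
The left side is unchanged if $k\int s^d\,d\nu(s)$ is subtracted from
each trace. Since $s\mapsto s^d$ is $d$-Lipschitz on $[-1,1]$,
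\[
\abs{h[x^1,\dotsc,x^d]}\le
k\sum_\sigma d_1\big(\mu_{S(\sigma_1x^1,\dotsc,\sigma_dx^d)},\nu\big).
\]
Take the signs at random. Lemma \ref{L:signs} and a union bound over
$\sigma$ give a constant $c_3=c_3(\alpha,\gamma)>0$ such that
\[
\Prob\big[d_1(\mu_S,\nu)\ge c_3\sqrt p/n\big]\ge c_3e^{-p},
\qquad1\le p\le N.
\]
The choice $p=\max\{1,(nt/c_3)^2\}$ completes the proof. \qed

\section{Proof of Theorem \ref{T:Cauchy}}\label{S:Cauchy}

For the converse, the matrix described before Theorem \ref{T:Cauchy}
is $i\sum_{r=1}^{n-1}\Pi^r$, where $\Pi$ is the signed cyclic shift
with $\Pi^n=-I$. Its eigenvalues are therefore
$\cot\frac{(2j-1)\pi}{2n}$, $1\le j\le n$, and their distribution
tends to the standard Cauchy law. Scaling and adding multiples of $I$
give the other laws.

For the main assertion, let $g(z)=\int(x-z)^{-1}\,d\nu(x)$, which does
not vanish for $\im z>0$. It suffices to prove that
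\begin{equation}\label{E:Riccati}
g'(z)=g(z)^2.
\end{equation}
Indeed, \eqref{E:Riccati} gives $g(z)=(w-z)^{-1}$ with $\im w\le0$,
and this is the Stieltjes transform of a Cauchy law or a point mass.

Fix $z$ with $\im z>0$. Constants may now depend on $z$ and
$\nu$. Write $T=T_n$, $G(\zeta)=(T-\zeta)^{-1}$ and $y=\log\log n$.
For a set $R$ of indices, define with principal logarithms
\[
F(R)=\tr\log\big(-iG(z)_R\big)-\tr\log\big(-iG(iy)_R\big),
\]
and for a $d$-set $J$ let
$\varphi_d(J)=\sum_{R\subseteq J}(-1)^{d-|R|}F(R)$.

\begin{lemma}\label{L:logdet}
There are a set $U$ of $n-o(n)$ indices and scalars $t_1,t_2,t_4$,
depending on $n$, such that on $U$
\[
|\varphi_d-t_d|_1=o(n^{d/2}),\qquad d=1,2,4.
\]
\end{lemma}

\begin{proof}
Jacobi's identity for complementary minors gives, for $\im\zeta>0$,
\[
\tr\log\big(-iG(\zeta)_R\big)
=\tr\log\big(i(T_{R^c}-\zeta)\big)-\tr\log\big(i(T-\zeta)\big).
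\]
The branches agree because both sides are continuous in $T$ and
coincide at $T=0$. Up to an additive constant, $F(R)$ is thus
$\tr f(T_{R^c})$, where $f'(x)=(x-z)^{-1}-(x-iy)^{-1}$. Both
$\norm{f'}_{L^1}$ and $\norm{f'}_{L^\infty}$ are $O(y)$. By
\eqref{E:Cauchy}, the oscillation of $F$ over sets of any one size at
most $n/2$ is $O(\Delta)$, where $\Delta=y\sqrt n/\log^9n$.

Let $P$ be the spectral projection of $T$ for $\{|x|>y\}$, so that
$\tau=\tr P/n\to0$. Choose $\eta\to0$ with $\eta\ge4\tau+1/y$ and
$(1-\eta)n$ an even integer. Theorem \ref{T:Rav} gives a set $U$ of
size $(1-\eta)n$ such that, for large $n$,
\[
\norm{P_U}\le1-\Big(\sqrt{\eta(1-\tau)}-\sqrt{\tau(1-\eta)}\Big)^2
\le1-\frac1{8y}.
\]
For $\zeta\in\{z,iy\}$ we have $\im G(\zeta)\gtrsim y^{-2}(I-P)$ and
$\norm{G(\zeta)}\lesssim1$. Hence $\im G(\zeta)_U\gtrsim y^{-3}I$. If
$\theta$ is a small multiple of $y^{-3}$ and
$K=I+i\theta G(\zeta)_U$, expanding $K^*K$ shows that
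$1-\norm{K}\gtrsim y^{-6}$. For $R\subseteq U$,
\[
\tr\log\big(-iG(\zeta)_R\big)
=-|R|\log\theta-\sum_{j\ge1}\frac1j\tr K_R^j.
\]
Truncating the series gives a multilinear polynomial $p_0$ of degree
at most $L=O(y^6\log n)$ with $|F(R)-p_0(\one_R)|\le n^{-10}$ for all
$R\subseteq U$.

Let $p$ be $p_0$ minus its average over the permutations of $U$. Its
coefficient at a $d$-set $J$, $d\le4$, is
$p_d(J)=\varphi_d(J)-t_d+O(n^{-10})$ for some scalar $t_d$. Also
$|p(\one_R)|\lesssim\Delta$ whenever $|R|\le n/2$. For such $R$,
multilinearity gives $|p(s\one_R)|\lesssim\Delta$ for all
$s\in[0,1]$. Markov's inequality for derivatives of polynomials now
bounds the coefficient of $s^d$:
\[
\Big|\sum_{J\subseteq R}p_d(J)\Big|\lesssim L^{2d}\Delta
\lesssim\frac{y^{49}\sqrt n}{\log n}=o(\sqrt n).
\]
Lemma \ref{L:slice} with $\Omega=U$ gives
$\norm{p_d}_\square=o(\sqrt n)$, and then Lemma \ref{L:signs} gives
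$|p_d|_1=o(n^{d/2})$.
\end{proof}

We use the three estimates in turn.

\emph{Order one.} By tightness,
$\norm{iyG(iy)+I}_{HS}^2=\tr\big(T^2(T^2+y^2)^{-1}\big)=o(n)$. Also
$e^{\varphi_1(a)}=G(z)_{aa}/G(iy)_{aa}$. After removing $o(n)$ indices
from $U$, we therefore have $-iyG(iy)_{aa}=1+o(1)$ and
$G(z)_{aa}=(1+o(1))\xi_n$ uniformly on $U$, for some scalars
$\xi_n$. The entries of $G(z)$ are bounded and
$\frac1n\tr G(z)\to g(z)$, so $\xi_n\to g(z)$.

Define matrices on $U$ with zero diagonal by
\[
Z_{ab}=\frac{G(z)_{ab}}{G(z)_{aa}},\qquad
Z'_{ab}=\frac{G(iy)_{ab}}{G(iy)_{aa}}\qquad(a\ne b).
\]
Their operator norms are $O(1)$, and $\norm{Z'}_{HS}^2=o(n)$. Since
$\frac1n\tr G(z)^2\to g'(z)$ and
$\sum_b|G(z)_{ab}G(z)_{ba}|\lesssim1$ for every $a$,
\begin{equation}\label{E:defect}
\frac1n\sum_{a,b}Z_{ab}Z_{ba}\longrightarrow\frac{g'(z)}{g(z)^2}-1.
\end{equation}

Call $J\subseteq U$, $|J|\le4$, \emph{good} if all entries of $Z_J$
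and $Z'_J$ have modulus at most $n^{-0.45}$. All but $O(n^{1.9})$
pairs and all but $O(n^{3.9})$ quadruples are good. For good $J$,
\begin{equation}\label{E:expand}
F(J)=\sum_{a\in J}\varphi_1(a)+\tr\log(I+Z_J)-\tr\log(I+Z'_J).
\end{equation}
The branches are checked by scaling the off-diagonal entries to
zero. The exponentiated identity, with determinants, holds for every
$J$.

\emph{Order two.} By \eqref{E:expand}, the sum of $|\varphi_2|$ over
good pairs is $O(n)$, so $t_2=O(1/n)$. On every pair we have
$1-\kappa_2^Z=e^{\varphi_2}(1-\kappa_2^{Z'})$. It follows that
\[
|\kappa_2^Z+t_2|\lesssim|\varphi_2-t_2|+|\kappa_2^{Z'}|+n^{-2}.
\]
Indeed, this is Taylor's theorem when $|\varphi_2-t_2|\le1$, and
otherwise it holds because the left side is bounded. Summing,
\begin{equation}\label{E:two}
|\kappa_2^Z+t_2|_1=o(n).
\end{equation}

\emph{Order four.} On good quadruples, \eqref{E:expand} gives
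$\varphi_4=-\kappa_4^Z+\kappa_4^{Z'}+O(n^{-2.25})$. As
$|\kappa_4^{Z'}|_1\le6\norm{Z'}_{HS}^4=o(n^2)$, the sum of
$|\kappa_4^Z+t_4|$ over good quadruples is $o(n^2)$. In particular
$t_4=O(n^{-2})$, since $|\kappa_4^Z|_1=O(n^2)$.

For the remaining quadruples, let $Y_{ab}=|Z_{ab}|$ if
$|Z_{ab}|>n^{-0.49}$, and $Y_{ab}=0$ otherwise. The row and column
sums of $Y$ are $O(n^{0.49})$, and hence so is $\norm{Y}$. The cycle
products containing such an entry therefore have total modulus
$O(\norm{Y}\norm{Z}_{HS}^3)=O(n^{1.99})$. The other cycle products on
quadruples that are not good contribute $O(n^{3.9-1.96})$, and $t_4$
contributes $O(n^{1.9})$ there. Thus $|\kappa_4^Z+t_4|_1=o(n^2)$.

By \eqref{E:unrooted}, it follows that
$\sum_{a,b}(Z_\flat)_{ab}=o(n^{3/2})$. Since
$\sum_{a,b}|Z_{ab}|=O(n^{3/2})$, the Cauchy--Schwarz inequality gives
$\sum_{a,b}|Z_{ab}Z_{ba}|^{1/2}=o(n^{3/2})$. Similarly, \eqref{E:two}
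gives $\sum_{a\ne b}|Z_{ab}Z_{ba}+t_2|^{1/2}=o(n^{3/2})$. These two
estimates imply that $t_2=o(1/n)$. By \eqref{E:two}, the left side of
\eqref{E:defect} then tends to zero, which proves
\eqref{E:Riccati}. \qed

\section{Discussion}\label{S:discussion}

A lower bound that holds in every basis can be averaged over
bases. Theorem \ref{T:tail} therefore applies to the span of $k$
randomly selected vectors from an orthonormal basis with any
distribution, even one that depends on $T$. The uniformly random
subspace of \cite{MM1} is one example. In the setting of Theorem
\ref{T:tail}, and for $n^{-2/3}\ll t/\rho(T)\le c_2n^{-1/2}$, no such
scheme improves the exponent in \eqref{E:MM} by more than a constant
factor.

Theorem \ref{T:main} gives information about \eqref{E:MM} for smaller
$k$ as well. Under its hypotheses, let
$t=\frac12c_1\rho(T)\sqrt{\ell/n}$. For any $\nu$, every basis has a
$k$-set with $d_1(\mu_S,\nu)\ge t$. If $k\ge\log(en/k)$, a uniformly
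random subspace thus satisfies
\[
\Prob\big[d_1(\mu_E,\nu)\ge t\big]\ge\binom nk^{-1}
\ge\exp\left[-\frac{4}{c_1^2}\,\frac{kn\,t^2}{\rho(T)^2}\right].
\]

Chatterjee and Ledoux \cite{CL} bound the fluctuations of a random
$\mu_S$ from above in every basis, by $O(k^{-1/2}\log k)$ in expected
Kolmogorov distance. Their theorem limits how bad a basis can be,
while the results here limit how good it can be. Natural candidates
for good bases come from equiangular tight frames. Haikin, Zamir and
Gavish \cite{HZG} observed numerically that random subsets of such
frames have spectra like those of uniformly random compressions. The
Gram matrix of a tight frame is a multiple of a projection. Theorems
\ref{T:main} and \ref{T:tail} therefore apply to all large tight
frames whose redundancy is bounded away from $1$ and $\infty$.

Hermitian matrices with $D_k(T)=0$ are called $k$-spectrally
monomorphic, and are characterized for $3\le k\le n-3$ in
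\cite{ABS}. The example before Theorem \ref{T:Cauchy}, which comes
from a transitive tournament, belongs to that theory. So does the
following one, which shows that $k\ge4$ is needed in Theorem
\ref{T:main}. Let $Q$ be a skew-symmetric conference matrix; one
exists whenever $n-1$ is a prime congruent to $3$ modulo $4$. Then
$T=iQ/\sqrt{n-1}$ has $\sd(T)=\rho(T)=1$, and all its $3\times3$
principal submatrices have characteristic polynomial
$x^3-3x/(n-1)$. Theorems \ref{T:main} and \ref{T:Cauchy} address the
approximate problem, which the exact classification does not settle.

Erd\H{o}s and Spencer \cite{ES1,ES2} showed that a two-coloring of the
edges of the complete graph on $n$ vertices has a set of at most $k$
vertices with imbalance at least of order $k^{3/2}\sqrt{\log(en/k)}$,
provided $k$ is at least of order $\log n$. The device in Lemma
\ref{L:columns} of testing outside vertices against a random subset,
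and then collecting the exceptional ones, comes from that work. Two
further ingredients are needed for spectra. Lemma \ref{L:cycles} shows
that there is an imbalance to detect, although the eigenvalues see the
off-diagonal entries only through products around cycles. The
truncation argument leading to \eqref{E:transfer} shows that this
imbalance is visible to Lipschitz test functions.

Finally, the remaining restrictions deserve comment. Theorem
\ref{T:tail} extends \eqref{E:lower} to $k\le(1-\alpha)n$, with a
constant depending on $\alpha$, but it does not itself extend to all
small $k$. If $T$ is the adjacency matrix of a perfect matching, then
$\sd(T)=\rho(T)$ and $\Prob[\mu_S\ne\delta_0]\le k^2/n$, so its
conclusion fails for $k=o(\sqrt n)$. In Theorem \ref{T:Cauchy} the
power of $n$ is optimal: by \eqref{E:generic}, every compactly
supported law occurs with $D_k(T_n)=O(n^{-1/2})$ for all $k\ge n/2$
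simultaneously. We have not determined whether the logarithm in
\eqref{E:Cauchy} is needed, nor the best dependence of $c_1$ on
$\gamma$.

\begin{thebibliography}{99}

\bibitem{ABS} K.~Attas, A.~Boussa\"iri, and I.~Souktani.
Characterization of $k$-spectrally monomorphic Hermitian matrices.
Preprint, 2019.

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{CL} S.~Chatterjee and M.~Ledoux. An observation about
submatrices. \emph{Electron. Commun. Probab.}, 14:495--500, 2009.

\bibitem{Chobanyan} S.~Chobanyan. Convergence a.s.\ of rearranged
random series in Banach space and associated inequalities. In
\emph{Probability in Banach Spaces, 9}, pages 3--29. Birkh\"auser,
1994.

\bibitem{DFKO} I.~Dinur, E.~Friedgut, G.~Kindler, and R.~O'Donnell. On
the Fourier tails of bounded functions over the discrete cube.
\emph{Israel J. Math.}, 160:389--412, 2007.

\bibitem{ES1} P.~Erd\H{o}s and J.~Spencer. Imbalances in
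$k$-colorations. \emph{Networks}, 1:379--385, 1972.

\bibitem{ES2} P.~Erd\H{o}s and J.~Spencer. \emph{Probabilistic Methods
in Combinatorics}. Academic Press, 1974.

\bibitem{Gottlieb} D.~H. Gottlieb. A certain class of incidence
matrices. \emph{Proc. Amer. Math. Soc.}, 17:1233--1237, 1966.

\bibitem{HZG} M.~Haikin, R.~Zamir, and M.~Gavish. Random subsets of
structured deterministic frames have MANOVA spectra. \emph{Proc. Natl.
Acad. Sci. USA}, 114:E5024--E5033, 2017.

\bibitem{MM1} E.~S. Meckes and M.~W. Meckes. Another observation about
operator compressions. \emph{Proc. Amer. Math. Soc.}, 139:1433--1439,
2011. arXiv:1001.1954.

\bibitem{MM2} E.~S. Meckes and M.~W. Meckes. Concentration and
convergence rates for spectral measures of random matrices.
\emph{Probab. Theory Related Fields}, 156:145--164, 2013.
arXiv:1109.5997.

\bibitem{Rav} M.~Ravichandran. Principal submatrices, restricted
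invertibility and a quantitative Gauss--Lucas theorem.
arXiv:1609.04187.

\bibitem{Spencer} J.~Spencer. Balancing vectors in the max norm.
\emph{Combinatorica}, 6:55--65, 1986.

\end{thebibliography}

\end{document}
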